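# Estimability of coloured Gaussian graphical models: the sharp form of the Forbes–Lauritzen bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forbes and Lauritzen conjectured that the score matching estimator of a coloured graph on $p$ vertices exists almost surely from $n$ observations once the number $d$ of colour classes is at most $n(2p-n+1)/2$. The smallest counterexample, with $(p,n,d)=(4,1,4)$, was found recently and shown to be smallest by computer. We determine every triple $(p,n,d)$ at which the conjecture fails. For $p\ge n+2$ the correct bound is $d\le\binom{n+2}{2}$, which does not grow with $p$. If also $p\ge4$, exactly two coloured graphs with one more class fail to be $n$-estimable. For $d\le\binom{n+3}{2}-3$ we give a combinatorial criterion for $n$-estimability; it describes all counterexamples with $n=p-2$. We then determine how much of the conjecture survives strengthening. If the count for one observation holds on every induced subgraph, the worst-case sample size is exactly $\lfloor(\sqrt{8p+17}-3)/2\rfloor$. If it holds on every linear subspace of $\mathbb R^p$, the worst case drops to $(1+o(1))\log_4p$. More generally, when the count for $h$ observations holds on every subspace, we determine the worst case to within an additive $5h$, for all $p$ and $h$.

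## 1. Introduction

**The estimability problem.** Let $L$ be a subspace of the space $\mathrm{Sym}_p$ of real symmetric $p\times p$ matrices, regarded as a space of concentration matrices. Given a sample $X=(x^1,\dots,x^n)\in\mathbb R^{p\times n}$, the score matching equations of Forbes and Lauritzen [7] have a unique solution precisely when no nonzero $K\in L$ satisfies $KX=0$. If this holds for some $X$, and hence for almost all $X$, then $L$ is called *$n$-estimable*. The least such $n$ is the *score matching threshold* $\operatorname{smt}(L)$.

Put $T_k=k(k+1)/2$ and
$$\beta(s,n)=\sum_{i=1}^{s}\min(i,n). \tag{1}$$
Thus $\beta(s,n)=n(2s-n+1)/2$ for $n\le s$, and $\beta(s,n)=T_s$ for $n\ge s$.

**Proposition 1.1** ([7, Proposition 4]). *If $L\subseteq\mathrm{Sym}_p$ is $n$-estimable, then $\dim L\le\beta(p,n)$.*

**Coloured graphs and the conjecture.** A *coloured graph* is a simple graph on a set $V$ of $p$ vertices, with a partition $\mathcal N$ of its vertices and a partition $\mathcal E$ of its edges. We view each colour class as a symmetric set of positions in $V\times V$. The model $L=S(\mathcal N,\mathcal E)$ of Højsgaard and Lauritzen [9] is spanned by the $0/1$ indicator matrices of the classes. It contains $I_p$ and has dimension $d=|\mathcal N|+|\mathcal E|$. The *Forbes–Lauritzen conjecture* [7] asserts the converse of Proposition 1.1 for these models.

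**What is known.** Forbes and Lauritzen proved the case $n=p-1$. Gross and Sullivant [8] identified estimability of uncoloured graphs with independence in a rigidity matroid, and gave an uncoloured counterexample with $(p,n)=(5,3)$.

Our starting point is [13]. That paper gives two coloured counterexamples with $(p,n,d)=(4,1,4)$ and shows, by a computer census of the twenty counterexamples on at most four vertices, that none is smaller. It also refutes on four vertices the *hereditary* strengthening, in which the count is imposed on all induced subgraphs. It asks for a criterion for coloured models.

The threshold $\operatorname{smt}(L)$ is the generic completion rank studied for coloured graphs by Homs, Kuznetsova and Stolz [10]. They show that it bounds the maximum likelihood threshold from above, and they give algorithms. Bounding the latter threshold for coloured graphs is listed as an open problem in [2].

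Spaces that are not $1$-estimable appear in linear algebra as *locally linearly dependent* spaces [4, 15]. The recent preprint [16] bounds from below the dimension of a space of traceless Hermitian matrices in which every subspace of a given dimension is annihilated by some nonzero member. We indicate below where we use ideas from this literature.

**Results.**

- *The sharp bound* (Theorem 4.1, Corollary 4.2). The conjecture has a counterexample with parameters $(p,n,d)$ if and only if $n\le p-2$ and $T_{n+1}<d\le\beta(p,n)$. For each $n$ and each $p\ge\max(n+2,4)$, exactly two counterexamples have the least number $T_{n+1}+1$ of classes, up to isomorphism. The case $(p,n)=(4,1)$ is the main result of [13].
- *A criterion* (Theorem 3.4). A coloured graph with $d\le T_{n+2}-3$ is $n$-estimable if and only if it has no *block clique* of order $n+1$.
- *Counting on induced subgraphs* (Theorem 5.1). For $1\le h\le n$, a coloured graph that passes the hereditary count for $h$ observations and is not $n$-estimable has at least $T_{n+1}+n+1-h$ classes, and this is attained. For $h=1$ the least number of vertices is $T_{n+2}-2$.
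- *Counting on subspaces* (Theorems 6.1 and 7.1). Let $b$ be the least positive integer with $\binom{(h+1)b-1}{b-1}>p$. If $L\subseteq\mathrm{Sym}_p$ passes the count for $h$ observations on every subspace of $\mathbb R^p$, then
$$\operatorname{smt}(L)\le hb-1<h\Big(2+\frac{\log p}{\log(h+1)}\Big).$$
For all $p$ and $h$, some coloured graph passing this count has $\operatorname{smt}(L)\ge h(b-5)$.

The count on subspaces is necessary for $h$-estimability. The last item therefore says that the conjecture, with this count, is true up to a logarithmic factor, and that the factor cannot be removed. Its proof rests on a Kruskal–Katona inequality for spaces of linear maps (Proposition 6.2).

**Organisation.** Section 2 contains the linear algebra used throughout. Sections 3–5 treat models with few parameters and prove the first three items. Sections 6 and 7 prove the two halves of the fourth. Section 8 lists what the proofs depend on, and Section 9 states open questions.

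## 2. Preliminaries

**Actions and regular samples.** We will need to pass to quotients of spaces of matrices. An *action* is a bilinear map $A\times Q\to U$, $(K,x)\mapsto Kx$, of finite-dimensional real vector spaces. Write $AQ$ for the span of all the vectors $Kx$. For $X=(x^1,\dots,x^n)\in Q^n$ put
$$A(X)=\{K\in A: Kx^1=\dots=Kx^n=0\}.$$
Call $X$ *regular* if $\dim A(X)$ is as small as possible.

The regular samples form a nonempty Zariski open set, on which $A(X)$ depends continuously on $X$. In particular, if $\dim A(X)$ is constant on a dense set, every sample in that set is regular. A model $L$ acts on $Q=\mathbb R^p$, and is $n$-estimable exactly when $L(X)=0$ for regular $X$. Probabilities refer to independent standard Gaussian observations.

The first lemma is classical; see [6] and [15, I, Lemma 3.1].

**Lemma 2.1.** *If $x\in Q$ is regular, then $A(x)Q\subseteq Ax$.*

*Proof.* Let $K_1x,\dots,K_rx$ be a basis of $Ax$. Suppose that $Kx=0$ and $Ky\notin Ax$. For small $t\ne0$ the $r+1$ vectors $K_i(x+ty)$ and $t^{-1}K(x+ty)=Ky$ are independent. They lie in the image of $A$ at $x+ty$, which contradicts the regularity of $x$. ∎

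**What symmetry adds.** For symmetric matrices, each observation removes strictly fewer parameters than the one before. The resulting bound is a relative of Zak's superadditivity of secant defects [17] and of the Barvinok–Pataki rank bound [1].

**Lemma 2.2.** *Suppose $L\subseteq\mathrm{Sym}_p$ is not $n$-estimable. For almost every $X\in\mathbb R^{p\times n}$, the number $w=\dim L(X)\mathbb R^p$ is positive and*
$$\dim L\ \ge\ \dim L(X)+nw+T_n. \tag{2}$$
*In particular $\dim L\ge T_{n+1}$.*

*Proof.* Put $L^0=L$ and $L^k=L(x^1,\dots,x^k)$. These spaces are nonzero for $k\le n$. Let
$$r_k=\dim L^{k-1}x^k=\dim L^{k-1}-\dim L^k,\qquad w_k=\dim L^k\mathbb R^p.$$
Condition on $x^1,\dots,x^{k-1}$. Almost surely $x^k$ is regular for $L^{k-1}$, and $(x^k)^{\mathsf T}Kx^k\neq0$ for some $K\in L^{k-1}$.

Lemma 2.1 gives $L^k\mathbb R^p\subseteq L^{k-1}x^k$. By symmetry of the matrices, the left side is orthogonal to $x^k$. The right side is not, so $w_k\le r_k-1$.

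For $k<n$ we also have $r_{k+1}\le w_k$. Hence $r_{n-i}\ge w+1+i$ for $0\le i<n$, and summing gives (2). Finally, $1+n+T_n=T_{n+1}$. ∎

**Sub-models.** For a subspace $W\subseteq\mathbb R^p$, let $\mathrm{Sym}(W)$ be the space of symmetric matrices with range in $W$, and put $L_W=L\cap\mathrm{Sym}(W)$. For $S\subseteq V$ write $L_S$ for $L_{\mathbb R^S}$. For a coloured graph, $\dim L_S$ is the number of classes contained in $S\times S$.

**Definition 2.3.** $L$ is *hereditarily admissible at $h$* if $\dim L_S\le\beta(|S|,h)$ for all $S\subseteq V$. It is *linearly admissible at $h$* if $\dim L_W\le\beta(\dim W,h)$ for all subspaces $W\subseteq\mathbb R^p$.

The first notion is that of [13], and the second implies it. An $h$-estimable model is linearly admissible at $h$. Indeed, $L_W$ sees only the orthogonal projection of the sample onto $W$, so Proposition 1.1 applies to it with $\dim W$ in place of $p$.

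## 3. Models with few parameters: block cliques

We first show that rank-one obstructions in a small model all come from a single subspace.

**Lemma 3.1.** *Let $L\subseteq\mathrm{Sym}_p$ have dimension at most $T_{n+2}-2$. Suppose that, with positive probability over $X\in\mathbb R^{p\times n}$, the space $L(X)$ contains a matrix of rank one. Then $L\supseteq\mathrm{Sym}(W)$ for some $W$ of dimension $n+1$.*

*Proof.* Let $L_{\mathbb C}$ be the complexification of $L$, and put
$$Z=\{[u]\in\mathbb P^{p-1}(\mathbb C):uu^{\mathsf T}\in L_{\mathbb C}\}.$$
The set of $X\in\mathbb C^{p\times n}$ such that $X^{\mathsf T}u=0$ for some $[u]\in Z$ is Zariski closed. It contains a real set of positive measure, so it is everything. Thus $Z$ meets every intersection of $n$ hyperplanes, and has an irreducible component of dimension at least $n$.

Let $Y\subseteq\mathbb C^p$ be the cone over this component and $W$ its linear span. The span of the matrices $uu^{\mathsf T}$ with $u\in Y$ is dual to the space of quadratic forms restricted to $Y$. So the latter has dimension at most $\dim L$.

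Suppose $\dim W\ge n+2$. Since $\dim Y\ge n+1$, we can choose $n+2$ linear forms that are linearly independent on $Y$ and of which $n+1$ are algebraically independent on $Y$. The ideal of relations among them is a homogeneous prime of height at most one, hence principal. It contains no nonzero linear form, so it contains at most one quadric up to scalars. This gives $\dim L\ge T_{n+2}-1$, a contradiction.

Hence $\dim W=n+1$, so $Y=W$ and $\mathrm{Sym}(W)\subseteq L_{\mathbb C}$. The same inclusion holds for the conjugate space $\overline W$. If $W\neq\overline W$, then
$$\dim L\ge 2T_{n+1}-T_n=T_{n+2}-1,$$
which is again impossible. So $W$ is the complexification of a real subspace. ∎

For coloured graphs such a subspace can be read off from the colouring.

**Definition 3.2.** A *block clique of order $m$* is a family of disjoint nonempty sets $B_1,\dots,B_m\subseteq V$ such that, for all $\alpha\le\gamma$, the set $(B_\alpha\times B_\gamma)\cup(B_\gamma\times B_\alpha)$ is a union of colour classes.

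**Lemma 3.3.** *A coloured graph has a block clique of order $m$ if and only if its model contains $\mathrm{Sym}(W)$ for some $W$ of dimension $m$.*

*Proof.* Given a block clique, take $W$ to be the span of the indicator vectors of the blocks.

Conversely, suppose $\mathrm{Sym}(W)\subseteq L$, and let $\ell_i$ be the $i$th coordinate function restricted to $W$. Since $uu^{\mathsf T}\in L$ for all $u\in W$, the polynomial $\ell_i\ell_j$ vanishes at uncoloured positions $(i,j)$, and otherwise depends only on the class of $(i,j)$.

Partition $\{i:\ell_i\ne0\}$ into blocks according to proportionality of the $\ell_i$. There are at least $m$ blocks, because the $\ell_i$ span $W^*$. If $(i,j)\in B_\alpha\times B_\gamma$, then $\ell_i\ell_j\neq0$, so the position is coloured. Any $(i',j')$ of the same colour has $\ell_{i'}\ell_{j'}=\ell_i\ell_j$. By unique factorisation it lies in $B_\alpha\times B_\gamma$ or in $B_\gamma\times B_\alpha$. Any $m$ of the blocks therefore form a block clique. ∎

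**Theorem 3.4.** *Let $n\ge1$, and let $L\subseteq\mathrm{Sym}_p$ satisfy*
$$\dim L\le T_{n+2}-3=T_{n+1}+n-1.$$
*Then $L$ fails to be $n$-estimable if and only if it contains $\mathrm{Sym}(W)$ for some $W$ of dimension $n+1$. For the model of a coloured graph, this happens if and only if there is a block clique of order $n+1$.*

*Proof.* If $L\supseteq\mathrm{Sym}(W)$ with $\dim W=n+1$, then every $X$ has a nonzero $u\in W$ with $X^{\mathsf T}u=0$, and $uu^{\mathsf T}\in L(X)$. This direction needs no bound on $\dim L$.

Conversely, suppose $L$ is not $n$-estimable. If $w\ge2$ in (2), then $\dim L\ge1+2n+T_n=T_{n+2}-2$. So $w=1$ almost surely, and Lemma 3.1 applies. The last assertion is Lemma 3.3. ∎

**Remark 3.5.** For $n\ge2$ the range is best possible. The uncoloured graph $K_{n+2}$ with two disjoint edges removed has $T_{n+2}-2$ classes, so it is not $n$-estimable by Proposition 1.1. It has no clique, and hence no block clique, of order $n+1$.

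## 4. The sharp bound and the smallest counterexamples at every $n$

Consider a block clique of order $n+1$ in which $t$ blocks have more than one vertex. Each pair of blocks carries at least one class. So does each singleton block. A larger block carries at least two, since no class contains both diagonal and off-diagonal positions. Hence
$$d\ \ge\ T_{n+1}+t,\quad\text{with strict inequality if the blocks do not cover }V. \tag{3}$$

Let $\mathcal K(m_0,\dots,m_n)$ be the complete graph on a disjoint union of blocks of sizes $m_0,\dots,m_n$, coloured as follows. The blocks are the vertex classes. There is one edge class for each pair of blocks, and one inside each block of size at least two. This graph attains equality in (3).

For $p\ge n+2$ define two coloured graphs with $T_{n+1}+1$ classes:

- $\mathcal A_{p,n}$ is the uncoloured $K_{n+1}$ together with $p-n-1$ isolated vertices, which form one class;
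- $\mathcal B_{p,n}=\mathcal K(1,\dots,1,p-n)$, with $n$ singleton blocks.

The two examples of [13] are $\mathcal A_{4,1}$ and $\mathcal B_{4,1}$.

**Theorem 4.1.** *Let $1\le n\le p-2$.*

1. *Every coloured graph on $p$ vertices with at most $T_{n+1}$ classes is $n$-estimable.*
2. *For every $d$ with $T_{n+1}<d\le T_p$, some colouring of $K_p$ with $d$ classes is not $n$-estimable.*
3. *If $p\ge4$, then up to isomorphism $\mathcal A_{p,n}$ and $\mathcal B_{p,n}$ are the only coloured graphs on $p$ vertices with $T_{n+1}+1$ classes that are not $n$-estimable.*

*Proof.* (1) Otherwise Theorem 3.4 gives a block clique of order $n+1$. Since $p\ge n+2$, either some block is not a singleton or the blocks do not cover $V$. Both cases contradict (3).

(2) The graph $\mathcal B_{p,n}$ has a block clique of order $n+1$, so it is not $n$-estimable. Split its classes one at a time until the colouring is trivial. Each step enlarges the model and raises $d$ by one.

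(3) Both graphs have a block clique of order $n+1$. Conversely, suppose that a graph with $T_{n+1}+1$ classes has one. By (3) there are two cases.

- If $t=0$, the one remaining class consists of all the vertices outside the blocks. The graph is $\mathcal A_{p,n}$.
- If $t=1$, the blocks cover $V$ and each count leading to (3) is exact. The graph is $\mathcal B_{p,n}$.

It remains to find the block clique. For $n\ge2$, Theorem 3.4 provides it. So let $n=1$, $d=4$ and $p\ge4$. By Lemmas 3.1 and 3.3 we are done unless, almost surely, $L(x)$ contains no matrix of rank one. In that case (2) shows that $L(x)$ is almost surely spanned by one matrix $K(x)$ of rank two. We derive a contradiction.

By Cramer's rule, $x\mapsto[K(x)]$ extends to a rational map from $\mathbb C^p$ to $\mathbb P(L_{\mathbb C})=\mathbb P^3$. The closure $\Sigma$ of its image is irreducible and consists of matrices of rank at most two. A general fibre lies in the kernel of a matrix of rank two, so $\dim\Sigma\ge2$. As $[I_p]\notin\Sigma$, the variety $\Sigma$ is a surface. It is not a plane: otherwise the real matrices $K(x)$ would span a space of dimension at most three, and this space would violate (2) with $w=2$.

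A general line through $[I_p]$ therefore meets $\Sigma$ in at least two distinct points. This means that a general $K\in L$ has two distinct eigenvalues, each of multiplicity at least $p-2$. Hence $p=4$, and
$$\big(K-\tfrac14(\operatorname{tr}K)I_4\big)^2\ \text{ is a scalar matrix.}$$
This is a closed condition, so it holds for all $K\in L$.

Applied to the indicator of a vertex class, the condition shows that the class has two or four vertices. So there are at most two vertex classes, and at least two edge classes. Let $e,f$ be the indicators of two edge classes. They have trace zero, so $e^2$, $f^2$ and $(e+f)^2$ are scalar. In particular $e$ and $f$ are invertible, and $ef+fe$ is scalar. The trace of $ef+fe$ is zero, since $e$ and $f$ have disjoint supports. Thus $ef+fe=0$. This is impossible, because $ef$ and $fe$ are nonzero matrices with nonnegative entries. ∎

**Corollary 4.2.** *The Forbes–Lauritzen conjecture has a counterexample with $p$ vertices, $n$ observations and $d$ classes if and only if*
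$$n\le p-2\quad\text{and}\quad T_{n+1}<d\le\beta(p,n).$$
*When $n=p-2$, the counterexamples are exactly the coloured graphs with $d\le\beta(p,n)$ that have a block clique of order $p-1$.*

*Proof.* For $n\ge p$ every model is $n$-estimable. For $n=p-1$ we have $\beta(p,n)<T_{n+1}$, so Lemma 2.2 applies. For $n\le p-2$ use Theorem 4.1. The last assertion follows from Theorem 3.4, since $\beta(n+2,n)=T_{n+2}-3$. ∎

This explains the census of [13]. There are no counterexamples for $p\le3$. For $p=4$ the possible pairs $(n,d)$ are $(1,4)$ and $(2,7)$. The graphs $\mathcal A_{4,1},\mathcal B_{4,1},\mathcal A_{4,2},\mathcal B_{4,2}$ have $6,4,4,6$ labellings respectively, twenty in all.

## 5. How far the hereditary strengthening fails

The four-vertex counterexample to the hereditary strengthening in [13] is the case $h=n=1$ of the next theorem.

**Theorem 5.1.** *Let $1\le h\le n$. Among coloured graphs that are hereditarily admissible at $h$ and not $n$-estimable, the least number of classes is $T_{n+1}+n+1-h$. For $h=1$ the least number of vertices is $T_{n+2}-2$.*

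*Consequently, the largest threshold of a coloured graph on $p$ vertices that is hereditarily admissible at $1$ is*
$$\Big\lfloor\frac{\sqrt{8p+17}-3}{2}\Big\rfloor .$$

*Proof.* Suppose such a graph has $d\le T_{n+1}+n-h$. By Theorem 3.4 it has a block clique of order $n+1$. At most $h$ of the blocks are singletons, because $h+1$ singleton blocks would form a set $S$ with $\dim L_S=T_{h+1}>\beta(h+1,h)$. Then (3) gives $d\ge T_{n+1}+n+1-h$, a contradiction.

For the construction, take $\mathcal K(m_0,\dots,m_n)$ with $h$ singleton blocks and $n+1-h$ blocks of sizes $3,4,\dots,n+3-h$. It has the required number of classes and is not $n$-estimable. Let $S$ contain exactly $j$ singleton blocks and exactly $t$ complete larger blocks. Then
$$\dim L_S=T_{j+t}+t=T_j+jt+T_t+t,\qquad |S|\ge j+T_t+2t.$$
Since $j\le h$, formula (1) gives
$$\beta(|S|,h)\ge T_j+\max(j,1)(T_t+2t)\ge\dim L_S.$$
So the graph is hereditarily admissible at $h$. It remains so if the last block is enlarged.

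For $h=1$, admissibility at $S=V$ gives $p\ge d\ge T_{n+1}+n=T_{n+2}-2$. The construction has $1+T_n+2n=T_{n+2}-2$ vertices, and enlarging the last block realises every larger $p$. The largest threshold on $p$ vertices is therefore the largest $s$ with $T_{s+1}-2\le p$, which is the stated number. ∎

## 6. Counting on all subspaces

The graphs of Section 5 pass the hereditary count because their obstructions lie on subspaces that are not coordinate subspaces. We now show that counting on all subspaces controls the threshold. Put
$$P(h,b)=\binom{(h+1)b-1}{b-1}=\prod_{i=1}^{b-1}\frac{hb+i}{i},\qquad b(p,h)=\min\{b\ge1:P(h,b)>p\}.$$
Each factor in the product is at least $h+1$. Since $P(h,1)=1$, it follows that
$$2\le b(p,h)\le2+\frac{\log p}{\log(h+1)}.$$

**Theorem 6.1.** *Let $h\ge1$, and suppose that $L\subseteq\mathrm{Sym}_p$ satisfies $\dim L_W\le h\dim W$ for every subspace $W$. This holds in particular if $L$ is linearly admissible at $h$. Then*
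$$\operatorname{smt}(L)\le h\,b(p,h)-1.$$

**Shadows.** The *shadow* of a family of $(n+1)$-sets is the family of $n$-sets contained in at least one member. Let $\partial_n(s)$ be the size of the shadow of the first $s$ sets of size $n+1$ in the colexicographic order. The Kruskal–Katona theorem [12, 14] says that every family of $s$ sets of size $n+1$ has a shadow of size at least $\partial_n(s)$. Moreover, the shadow of an initial segment is an initial segment.

We use the following standard consequence, valid for $n\ge1$:
$$\partial_n(s'+s'')\le\partial_{n-1}(s')+\max\{s',\partial_n(s'')\}. \tag{4}$$
To see it, take the first $s''$ sets of size $n+1$, together with the first $s'$ sets of size $n$, each enlarged by one new element $*$. The shadow of this family has $\partial_{n-1}(s')$ members containing $*$. Its other members form the union of two initial segments, of sizes $s'$ and $\partial_n(s'')$.

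Call an action $A\times Q\to U$ *$n$-spanned* if $A$ is spanned by the spaces $A(X)$ with $X\in Q^n$ regular. By continuity, any dense set of regular samples then suffices to span $A$. Every action is $0$-spanned.

**Proposition 6.2.** *If an action is $n$-spanned, then $\dim A\ge\partial_n(\dim AQ)$.*

For $n=1$ this says $\dim AQ\le\binom{\dim A}{2}$, the known bound for minimal locally linearly dependent spaces [4], [15, II]. For every $n$, equality holds when $A=\Lambda^nQ$ acts on $Q$ by exterior multiplication and $\dim Q>n$.

*Proof.* We use induction on $n+\dim A$. The cases $A=0$ and $n=0$ are immediate, since $\partial_n(0)=0$ and $\partial_0(s)\le1$.

Let $A\neq0$ and $n\ge1$, and let $\Omega\subseteq Q^n$ be the set of regular samples. Then $A(X)\ne0$ for $X\in\Omega$. Choose a regular $x\in Q$ for which
$$\Omega_x=\{Y\in Q^{n-1}:(x,Y)\in\Omega\}$$
is nonempty, and hence dense. Define
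$$A'=\sum_{Y\in\Omega_x}A(x,Y),\qquad A''=A/A',\qquad s'=\dim A'Q,\qquad s''=\dim AQ-s'.$$
Note that $0\ne A'\subseteq A(x)$. We establish three inequalities.

First, $A'(Y)=A(x,Y)$ for every $Y\in\Omega_x$. This space has constant dimension on the dense set $\Omega_x$, so these samples are regular for $A'$. Thus $A'$ is $(n-1)$-spanned, and induction gives
$$\dim A'\ge\partial_{n-1}(s').$$

Second, consider the induced action $A''\times Q\to U/A'Q$. Its values span a space of dimension $s''$. The image of $A(X)$ in $A''$ lies in $A''(X)$. The samples that are regular for both actions are dense, and the corresponding spaces $A(X)$ span $A$. So $A''$ is $n$-spanned, and induction gives
$$\dim A''\ge\partial_n(s'').$$

Third, Lemma 2.1 gives $A'Q\subseteq Ax$. Therefore
$$s'\le\dim A-\dim A(x)\le\dim A''.$$

Combining these inequalities with (4), we obtain $\dim A=\dim A'+\dim A''\ge\partial_n(s'+s'')$. ∎

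*Proof of Theorem 6.1.* Put $b=b(p,h)$, $n=hb-1$ and $a=n+b$. Then $P(h,b)=\binom a{n+1}$. Suppose $L$ is not $n$-estimable.

Let $A\neq0$ be the span of the spaces $L(X)$ over regular $X\in\mathbb R^{p\times n}$. For these samples $A(X)=L(X)$, so they are regular for $A$, and $A$ is $n$-spanned. Put $W=A\mathbb R^p$ and $s=\dim W$. Then $A\subseteq L_W$, and
$$0<s\le p<\binom a{n+1}.$$

The first $s$ sets of size $n+1$ thus form a nonempty proper subfamily of the $(n+1)$-subsets of $\{1,\dots,a\}$. Each member has $n+1=hb$ subsets of size $n$. Each set in the shadow lies in at most $a-n=b$ members. Hence $b\,\partial_n(s)\ge hbs$. Equality would make the family closed under exchanging one element for another, which is impossible for a nonempty proper subfamily. So Proposition 6.2 gives
$$\dim L_W\ge\dim A\ge\partial_n(s)>hs,$$
contrary to the hypothesis. ∎

**Remark 6.3.** The hypothesis of Theorem 6.1 says that $\dim A\le h\dim A\mathbb R^p$ for all subspaces $A\subseteq L$. Equivalently, the space of maps $K\mapsto KX$, with $X\in\mathbb R^{p\times h}$, has no shrunk subspace in the sense of noncommutative rank. For rational input this can be decided in deterministic polynomial time [11]. The least $h$ that passes the test satisfies $h\le\operatorname{smt}(L)<h\,b(p,h)$.

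## 7. Coloured graphs that nearly attain the bound

Let $N(p,h)$ be the largest threshold of a coloured graph on $p$ vertices that is linearly admissible at $h$.

**Theorem 7.1.** *For all $p,h\ge1$, with $b=b(p,h)$,*
$$h(b-5)\ \le\ N(p,h)\ \le\ hb-1.$$
*In particular, for fixed $h$ and $p\to\infty$,*
$$N(p,h)\sim\frac{h\log p}{(h+1)\log(h+1)-h\log h},\qquad N(p,1)\sim\log_4p .$$

The construction uses exterior multiplication. Derksen and Makam [5] used the same maps to separate commutative from noncommutative rank. We make the maps symmetric, and we remove their signs by passing to the double cover of a signed graph, as in [3].

**The graph.** Fix $h\ge1$ and $c\ge4$. Put $k=hc-1$ and $a=k+c$. For a $k$-subset $I$ of $[a]=\{1,\dots,a\}$ and $j\notin I$, define the sign $\varepsilon(j,I)$ by
$$e_j\wedge e_I=\varepsilon(j,I)\,e_{I\cup j}$$
in the exterior algebra of $\mathbb R^a$.

The graph $\mathcal G_{h,c}$ has vertices $(j,\sigma)$ and $(J,\tau)$, where $j\in[a]$, $J$ is a $(k+1)$-subset of $[a]$, and $\sigma,\tau\in\{+,-\}$. It has $2a+2P(h,c)$ vertices, and we allow any number of additional isolated vertices. All vertices form a single class. Whenever $j\notin I$, join $(j,\sigma)$ to $(I\cup j,\tau)$ by an edge of colour $\big(I,\ \sigma\tau\,\varepsilon(j,I)\big)$.

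Let $\delta_v$ denote the coordinate vector of a vertex $v$, and introduce the orthonormal vectors
$$u_j^\pm=\frac{\delta_{(j,+)}\pm\delta_{(j,-)}}{\sqrt2},\qquad v_J^\pm=\frac{\delta_{(J,+)}\pm\delta_{(J,-)}}{\sqrt2}.$$
Half the sum and half the difference of the indicators of the colours $(I,+)$ and $(I,-)$ are
$$F_I^+=\sum_{j\notin I}\Big(u_j^+(v^+_{I\cup j})^{\mathsf T}+v^+_{I\cup j}(u_j^+)^{\mathsf T}\Big),$$
$$F_I^-=\sum_{j\notin I}\varepsilon(j,I)\Big(u_j^-(v^-_{I\cup j})^{\mathsf T}+v^-_{I\cup j}(u_j^-)^{\mathsf T}\Big).$$
So the model is $L=\mathbb RI_p\oplus L_0$, where $L_0$ has the basis $F_I^\pm$. Let $U_1$ and $U_2$ be the spans of the $u_j^\pm$ and of the $v_J^\pm$ respectively. Every matrix in $L_0$ maps $U_1$ into $U_2$ and $U_2$ into $U_1$, and is determined by its restriction to $U_1$.

**Lemma 7.2.** *$\mathcal G_{h,c}$ is linearly admissible at $h$.*

*Proof.* Fix a subspace $W$, and put $B=L_W\cap L_0$. Then $\dim L_W\le\dim B+1$. If $B=0$ the required inequality is clear, so assume $B\neq0$.

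Put $w_1=\dim BU_2$ and $w_2=\dim BU_1$. Both are positive, and $\dim W\ge w_1+w_2$. A member of $B$ is determined by a linear map from $BU_2$ to $BU_1$, so
$$\dim B\le w_1w_2 .$$

We claim that also $\dim B\le hw_2$. Order the bases $F_I^\sigma$ and $v_J^\sigma$ first by sign, and then by the sum of $2^i$ over the elements $i$ of the index set. The nonzero members of $B$ have exactly $\dim B$ different leading indices $(I,\sigma)$. If $K$ has leading index $(I,\sigma)$ and $j\notin I$, then $Ku_j^\sigma$ has leading index $(I\cup j,\sigma)$.

Each leading index of $B$ thus produces $a-k=c$ leading indices of $BU_1$. Each of these arises in at most $k+1=hc$ ways. Hence $hc\,w_2\ge c\dim B$, which proves the claim.

Keeping only the first term and the last $w_2$ terms of the sum (1), we conclude that
$$\dim L_W\le1+w_2\min(w_1,h)\le\beta(w_1+w_2,h)\le\beta(\dim W,h).\qquad∎$$

**Lemma 7.3.** *The threshold of $\mathcal G_{h,c}$ is at least $h(c-3)$.*

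*Proof.* Put $m=3h$ and $n=k-m=h(c-3)-1$. We show that $L(X)\neq0$ for almost every sample of size $n$.

Let $\xi_t\in\mathbb R^a$ and $\eta_t\in\Lambda^{k+1}\mathbb R^a$ be the coordinates of the $t$th observation along the $u_j^-$ and the $v_J^-$. Almost surely $\xi_1,\dots,\xi_n$ are independent. For $\omega=\sum\omega_Ie_I\in\Lambda^k\mathbb R^a$, the matrix $\sum\omega_IF_I^-$ annihilates the $t$th observation exactly when
$$\xi_t\wedge\omega=0\qquad\text{and}\qquad\langle\eta_t,z\wedge\omega\rangle=0\ \text{ for all }z\in\mathbb R^a. \tag{5}$$

Restrict $\omega$ to the space $\xi_1\wedge\dots\wedge\xi_n\wedge\Lambda^m\mathbb R^a$. Since $a-n=c+m$, this space has dimension $\binom{c+m}{m}$. On it the first condition in (5) always holds. The second holds automatically for $z$ in the span of $\xi_1,\dots,\xi_n$. So at most $n(c+m)$ linear conditions remain.

Since $m\ge3$,
$$\frac1{c+m}\binom{c+m}{m}=\frac{m+1}{2}\prod_{i=3}^{c}\frac{m-1+i}{i}\ \ge\ \frac{m+1}2\cdot\frac{(c+1)(c+2)}{12}\ >\ \frac{h(c+1)(c+2)}{8}.$$
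The right side is at least $h(c-3)$, because $c^2-5c+26>0$, and so it exceeds $n$. There are therefore more unknowns than conditions, and some nonzero $\omega$ satisfies (5) for every $t$. ∎

*Proof of Theorem 7.1.* The upper bound is Theorem 6.1. The lower bound is trivial for $b\le5$, so let $c=b-2\ge4$ and $a=(h+1)c-1$. We check that $\mathcal G_{h,c}$ fits on $p$ vertices.

Since $a\ge7$ and $2\le c-1\le a-2$, we have
$$P(h,c)=\binom a{c-1}\ge\binom a2\ge2a.$$
Moreover,
$$\frac{P(h,c+1)}{P(h,c)}=\frac{hc+h+c}{c}\prod_{i=1}^{c-1}\Big(1+\frac h{hc+i}\Big)\ \ge\ \frac{2c+1}{c}\prod_{i=1}^{c-1}\frac{c+i+1}{c+i}=\frac{2(2c+1)}{c+1}\ \ge\ 3.$$
Hence
$$2a+2P(h,c)\le3P(h,c)\le P(h,b-1)\le p.$$
Pad $\mathcal G_{h,c}$ with isolated vertices until it has $p$ vertices. Lemmas 7.2 and 7.3 give $N(p,h)\ge h(c-3)=h(b-5)$.

For fixed $h$, Stirling's formula gives
$$\log P(h,b)=b\big((h+1)\log(h+1)-h\log h\big)+O(\log b),$$
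and the asymptotic statements follow. ∎

## 8. Verification

No result here depends on a computation, and none has been checked in a proof assistant. Apart from standard facts of linear algebra and algebraic geometry, the theorems use two outside results: Proposition 1.1 and the Kruskal–Katona theorem. Remark 6.3 also uses [11]. The census of [13] is not used. Its count of twenty agrees with the count derived after Corollary 4.2.

## 9. Open questions

1. *Larger models.* Theorem 3.4 stops at $T_{n+2}-3$ classes, and the graphs of Section 7 show that block cliques are not the only obstruction among models that pass the count. Which obstructions occur when the number of classes is of order $n^2$?
2. *The exact worst case.* Theorem 7.1 leaves an additive gap of less than $5h$. What is $N(p,h)$ exactly? In particular, what is the least $p$ with $N(p,1)\ge2$?
3. *Maximum likelihood.* Our upper bounds also hold for the maximum likelihood threshold [7, 10], but the lower bound of Section 7 uses indefinite matrices. Does linear admissibility at $h$ bound the maximum likelihood threshold by a constant multiple of $h$?
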